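# A Regularized Algorithm for the Proximal Split Feasibility Problem with a Noisy Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent proximal split feasibility problem in Hilbert spaces. The proximal mappings are exact, but the linear operator $A$ and its adjoint are evaluated with unbiased errors of relative variance at most $\sigma^2$, which need not vanish. We give a regularized algorithm that uses no bound on $\|A\|$ and converges strongly, almost surely, to the solution nearest to a given point. If $\sigma$ is known, its residual after $n$ evaluations is of order $(1+\|A\|)/n+\sigma\sqrt{\log\log n/n}$ at any fixed confidence level. At confidence levels above $2/3$, no almost surely convergent method can improve the order of the second term uniformly in $A$.

## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces. Let $f$ and $g$ be proper, lower semicontinuous convex functions on $\mathcal H_1$ and $\mathcal H_2$, respectively, let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and fix $\lambda>0$. The proximal split feasibility problem asks for a point $x$ with
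$$x\in\arg\min f,\qquad Ax\in\arg\min g. \tag{1}$$
Its solution set $\Gamma$ is assumed to be nonempty throughout. With $f_\lambda(x)=\min_v\{f(v)+\|x-v\|^2/(2\lambda)\}$, and $g_\lambda$ defined likewise, we measure the violation of (1) by
$$\operatorname{res}(x)=\big[2\lambda(f_\lambda(x)-\min f)+2\lambda(g_\lambda(Ax)-\min g)\big]^{1/2}. \tag{2}$$
If $f$ and $g$ are the indicator functions of closed convex sets $C$ and $Q$, then (1) is the split feasibility problem of Censor and Elfving [1], and $\operatorname{res}(x)^2=\operatorname{dist}(x,C)^2+\operatorname{dist}(Ax,Q)^2$.

Moudafi and Thakur [2] gave a weakly convergent method for (1) whose stepsizes do not involve $\|A\|$. Yao, Cho, Kang and Zhu [3] regularized it with an anchor $u\in\mathcal H_1$ and weights $\alpha_n\in[0,1]$:
$$x_{n+1}=\operatorname{prox}_{\mu_n\lambda f}\big[\alpha_nu+(1-\alpha_n)x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\big]. \tag{3}$$
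Here $h_n=\frac12\|(I-\operatorname{prox}_{\lambda g})Ax_n\|^2$, $l_n=\frac12\|(I-\operatorname{prox}_{\mu_n\lambda f})x_n\|^2$, and
$$\mu_n=\frac{\rho_n(h_n+l_n)}{\|A^*(I-\operatorname{prox}_{\lambda g})Ax_n\|^2+2l_n}.$$

**Theorem 1** (see [3]). *If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\epsilon\le\rho_n\le4h_n/(h_n+l_n)-\epsilon$ for some $\epsilon>0$, then (3) converges strongly to $\operatorname{proj}_\Gamma(u)$.*

Related algorithms appear in [4]. Theorem 1 needs exact values of $A$ and $A^*$, which are unavailable when the operator is simulated or subsampled. We assume only the following.

**(N)** A *call* with argument $x\in\mathcal H_1$ returns $Ax+\xi$, and a call with argument $x\in\mathcal H_2$ returns $A^*x+\xi$. Conditionally on the past, the strongly measurable error $\xi$ satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2\|x\|^2$.

For instance, each call may use an independent copy of a random operator $A_\omega$ with mean $A$ and $\mathbb E\|A_\omega-A\|^2\le\sigma^2$. Exact evaluation is the case $\sigma=0$.

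Theorem 1 fails under (N), however small $\sigma>0$ is. On the real line take $f=0$, $g$ the indicator of $\{0\}$, $A=0$ and $u=1$, and let each call multiply its argument by $\pm\sigma$ with a fair sign. While $x_n\neq0$, iteration (3) reads $x_{n+1}=\alpha_n+(1-\alpha_n)x_n\pm\rho_nx_n/2$. It cannot converge to $\operatorname{proj}_\Gamma(u)=1$.

The closest results known to us are of three kinds.

- Shehu [5] and Li, He and Xiao [6] prove strong convergence of accelerated Tikhonov methods. Applied to $\operatorname{res}^2$, with a known bound on $\|A\|$, they give residual $o(1/k)$ after $k$ exact steps. In [5], errors with $\sum k\|e_k\|<\infty$ are allowed. Enforcing this under (N) by averaging costs roughly $k^4$ calls at step $k$, and leaves a guarantee of roughly $n^{-1/5}$ after $n$ calls.
- Regularized stochastic approximation converges almost surely [7, 8] when gradients can be sampled without bias. Under (N) the natural gradient estimate is biased, because the error enters the nonlinear map $\operatorname{prox}_{\lambda g}$.
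- Stochastic primal-dual methods [9] attain the order $\|A\|/n+\sigma/\sqrt n$ for saddle point problems. They use $\|A\|$ and do not assert convergence of the iterates.

Our purpose is to obtain the conclusion of Theorem 1 under (N), without knowledge of $\|A\|$, and with the best possible order for the noise term in the residual. Convergence of the iterates turns out to have a price. The order $\sigma/\sqrt n$ is attainable, but not by any method that always converges in probability. Among almost surely convergent methods the optimal order is $\sigma\sqrt{\log\log n/n}$. These statements concern worst-case bounds at a fixed confidence level above $2/3$, with $\sigma>0$ known. For convergence alone, our algorithm needs neither $\sigma$ nor $\|A\|$.

Section 2 contains the lemmas, including the analysis of an inner procedure. Section 3 contains the algorithm, its convergence theorem and the lower bound.

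## 2. Lemmas

**Lemma 2** (see [10]). *Let $a_k,c_k\ge0$ and $\alpha_k\in[0,1]$ satisfy $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k+c_k$. If $\sum\alpha_k=\infty$, $\limsup b_k\le0$ and $\sum c_k<\infty$, then $a_k\to0$.*

**Lemma 3** (see [11]). *Let $X_m$ be a real square integrable martingale with $X_0=0$, and let $\langle X\rangle_m$ be the sum of the conditional variances of its first $m$ increments. For $a,b>0$,*
$$\mathbb P\big(X_m\ge a+b\langle X\rangle_m\text{ for some }m\big)\le\frac1{1+ab}.$$

Put $\mathcal K=\mathcal H_1\times\mathcal H_2$, $Bx=(x,Ax)$ and
$$\Phi(x,y)=\lambda(f_\lambda(x)-\min f)+\lambda(g_\lambda(y)-\min g).$$
Then $\|B\|\le1+\|A\|$ and $\operatorname{res}(x)=\sqrt{2\Phi(Bx)}$. The function $\Phi$ is convex and nonnegative, and its gradient
$$\nabla\Phi(x,y)=(x-\operatorname{prox}_{\lambda f}x,\ y-\operatorname{prox}_{\lambda g}y)$$
is nonexpansive [12]. The set $\Gamma$ is the zero set of $\Phi\circ B$, so it is closed and convex.

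One call gives a noisy value of $B$ or $B^*$ whose error again satisfies (N). We write $\tilde B$ and $\tilde B^*$ for these values. Each occurrence denotes a new call.

**Lemma 4.** *For $v,v'\in\mathcal K$,*
$$\tfrac12\|\nabla\Phi(v')-\nabla\Phi(v)\|^2\le\Phi(v')-\Phi(v)-\langle\nabla\Phi(v),v'-v\rangle\le\tfrac12\|v'-v\|^2. \tag{4}$$
*Moreover, $\|\nabla\Phi\|\le\sqrt{2\Phi}$, and $\sqrt{2\Phi}$ is $1$-Lipschitz.*

*Proof.* Inequality (4) holds for every convex function with nonexpansive gradient [12, Theorem 18.15]. Its left half, with $v$ a zero of $\Phi$, gives $\|\nabla\Phi\|^2\le2\Phi$. Its right half then gives $2\Phi(v')\le(\sqrt{2\Phi(v)}+\|v'-v\|)^2$. ∎

The inner procedure is based on Nesterov's accelerated method with accumulated gradients [13]. As in stochastic compositional optimization [14], values of $B$ are tracked by a running average. As in variance reduction [15], $B$ is first estimated accurately at a reference point. The error of that estimate is absorbed by a slack variable $q$ confined to a ball, in the spirit of Morozov's discrepancy principle. We have not optimized the numerical constants.

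**Procedure 5.** The procedure $S(p,N,\gamma,\varepsilon)$ takes $p\in\mathcal H_1$, an integer $N\ge1$, $\gamma>0$ and $\varepsilon\in(0,1]$.

*Step 1 (initialization).* Put $\beta=\gamma\sqrt N$, $d=2\|p\|/N$ and $\mathbb B=\{q\in\mathcal K:\|q\|\le d\}$. Let $c$ be the mean of $N$ values $\tilde Bp$. Set
$$z_0=p,\quad q_0=b_0=0,\quad s_0=w_0=c,\quad M_0=\beta,\quad \Lambda_0=2500M_0^2/\varepsilon.$$

*Step 2.* For $j=1,\dots,N$, with $0/0=0$, compute
$$\begin{aligned}
&v_j=\frac{(j-1)w_{j-1}+2s_{j-1}}{j+1},\qquad r_j=\nabla\Phi(v_j),\qquad a_j=\tilde B^*r_j,\\
&M_j=\max\Big\{M_{j-1},\frac{\|\tilde Ba_j\|}{\|a_j\|},\frac{\|b_{j-1}\|}{\|z_{j-1}-p\|}\Big\},\qquad\Lambda_j=\frac{2500M_j^2}{\varepsilon},\\
&z_j=p-\frac1{\Lambda_j}\sum_{i\le j}ia_i,\qquad q_j=\operatorname{proj}_{\mathbb B}\Big(-\frac\beta{\Lambda_j}\sum_{i\le j}ir_i\Big),\\
&b_j=\tilde B(z_j-p),\qquad s_j=c+b_j+\beta q_j,\qquad w_j=\frac{(j-1)w_{j-1}+2s_j}{j+1}.
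\end{aligned}$$

*Step 3.* With $W_j=j(j+1)/2$, return $\bar x=W_N^{-1}\sum_{j\le N}jz_j$ and $M=M_N$.

A run uses $4N$ calls and $N$ evaluations of each proximal mapping. It uses no function values and no line search.

**Lemma 6.** *Assume (N). Let $x^\dagger\in\Gamma$ and $\rho=(\|p-x^\dagger\|^2+4\|p\|^2/N^2)^{1/2}$. Conditionally on everything preceding the run, with probability at least $1-3\sigma^2/\gamma^2$,*
$$\|\bar x-x^\dagger\|^2\le(1+\varepsilon)\r\mathstrut ho^2,\qquad M\le\|B\|+\sqrt3\,\beta,\qquad\operatorname{res}(\bar x)\le\frac{110\,\varepsilon^{-1/2}M\rho+4\beta\|p\|}N. \tag{5}$$

*Proof.* If $\rho=0$, then $p=x^\dagger=0$ and every vector in the run vanishes. So let $\rho>0$.

*The favourable event.* Write
$$e=c-Bp,\qquad\eta_j=a_j-B^*r_j,\qquad\xi_j=b_j-B(z_j-p).$$
The relative error of a call is the norm of its error divided by the norm of its argument. Let $\nu_j,\nu_j',\nu_j''$ be the relative errors of $\tilde B^*r_j$, $\tilde Ba_j$ and $\tilde B(z_j-p)$, with $\nu_0''=0$. Let $\chi_j$ be $1$ if $\|z_j-x^\dagger\|\le2\rho$ and $0$ otherwise. Define
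$$\omega_j=j\|r_j\|^2,\qquad V_j=8\Lambda_0\rho^2+\sum_{i\le j}\omega_i,\qquad\pi_j=\frac{V_0}{V_{j-1}}-\frac{V_0}{V_j},$$
$$X_m=\sum_{j\le m}j\big(\chi_j\langle r_j,\xi_j\rangle-\chi_{j-1}\langle\eta_j,z_{j-1}-x^\dagger\rangle\big).$$
Consider the following events:

- (E1) $\|e\|\le\beta d$;
- (E2) $\sum_{j\le N}\big((\nu_j')^2+(\nu_j'')^2\big)\le3\beta^2$;
- (E3) $\sum_{j\le N}\pi_j\nu_j^2\le2\gamma^2$;
- (E4) $\big\|W_N^{-1}\sum_{j\le N}j\chi_j\xi_j\big\|\le10\beta\rho/N$;
- (E5) $X_m\le52\beta^2\rho^2+\frac14\sum_{j\le m}\omega_j$ for all $m\le N$.

They hold almost surely if $\sigma=0$. Otherwise put $\kappa=\sigma^2/\gamma^2$.

We have $\mathbb E\|e\|^2\le\sigma^2\|p\|^2/N$, and the sum in (E2) has mean at most $2N\sigma^2$. The weight $\pi_j\ge0$ is known before $a_j$ is drawn, and $\sum\pi_j\le1$, so the sum in (E3) has mean at most $\sigma^2$. The indicator $\chi_j$ is known before $b_j$ is drawn, and $\chi_j\|z_j-p\|\le3\rho$. Hence the vector in (E4) has second moment at most
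$$9\sigma^2\rho^2W_N^{-2}\sum_{j\le N}j^2\le18\sigma^2\rho^2/N.$$
By Markov's inequality, (E1)–(E4) fail with probabilities at most $\kappa/4$, $2\kappa/3$, $\kappa/2$ and $0.18\kappa$.

The two martingale increments in the $j$th term of $X_m$ have conditional variances with sum at most
$$(9+4)j^2\sigma^2\rho^2\|r_j\|^2\le13N\sigma^2\rho^2\omega_j.$$
Lemma 3 with $a=52\beta^2\rho^2$ and $b=1/(52N\sigma^2\rho^2)$ shows that (E5) fails with probability at most $\kappa$. The five bounds add up to less than $3\kappa$. From now on we assume (E1)–(E5).

*Two basic inequalities.* Put
$$Z_j=(z_j,q_j),\quad Z^\dagger=(x^\dagger,-e/\beta),\quad\Delta_j=\|Z_j-Z_{j-1}\|,\quad G_j=(a_j,\beta r_j).$$
By (E1), $Z^\dagger\in\mathcal H_1\times\mathbb B$ and $\|Z_0-Z^\dagger\|\le\rho$. The point $Z_j$ minimizes
$$\psi_j(Z)=\sum_{i\le j}i\langle G_i,Z\rangle+\frac{\Lambda_j}2\|Z-Z_0\|^2$$
over $\mathcal H_1\times\mathbb B$. Strong convexity and $\Lambda_j\ge\Lambda_{j-1}$ give
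$$\psi_j(Z_j)\ge\psi_{j-1}(Z_{j-1})+\frac{\Lambda_{j-1}}2\Delta_j^2+j\langle G_j,Z_j\rangle$$
and $\psi_m(Z^\dagger)\ge\psi_m(Z_m)+\frac{\Lambda_m}2\|Z_m-Z^\dagger\|^2$. Consequently,
$$\sum_{j\le m}j\langle G_j,Z_j-Z^\dagger\rangle\le\frac{\Lambda_m}2\big(\rho^2-\|Z_m-Z^\dagger\|^2\big)-\sum_{j\le m}\frac{\Lambda_{j-1}}2\Delta_j^2. \tag{6}$$

Next, $W_jw_j=W_{j-1}w_{j-1}+js_j$ and $w_j-v_j=2(s_j-s_{j-1})/(j+1)$. Apply the right half of (4) to the pair $(v_j,w_j)$, and the left half to $(v_j,w_{j-1})$ and $(v_j,Bx^\dagger)$. Since $\Phi$ and $\nabla\Phi$ vanish at $Bx^\dagger$, we get
$$W_j\Phi(w_j)\le W_{j-1}\Phi(w_{j-1})+j\langle r_j,s_j-Bx^\dagger\rangle-\frac{\omega_j}2+\|s_j-s_{j-1}\|^2. \tag{7}$$
Moreover,
$$s_j=Bz_j+e+\beta q_j+\xi_j, \tag{8}$$
so that
$$\langle r_j,s_j-Bx^\dagger\rangle=\langle G_j,Z_j-Z^\dagger\rangle-\langle\eta_j,z_j-x^\dagger\rangle+\langle r_j,\xi_j\rangle. \tag{9}$$

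*The induction.* We claim that, for $0\le m\le N$,
$$W_m\Phi(w_m)+\frac{\Lambda_m}2\|Z_m-Z^\dagger\|^2+\frac18\sum_{j\le m}\omega_j\le\frac{1+\varepsilon}2\Lambda_m\rho^2. \tag{10}$$
This is clear for $m=0$. Suppose it holds for all indices below $m$. Then $\chi_j=1$ and $V_j\le16\Lambda_j\rho^2$ for $j<m$. With $R=\max\{2\rho,\|Z_m-Z^\dagger\|\}$ we also have
$$\Delta_j\le2R,\qquad\|z_j-p\|\le\tfrac32R\qquad(j\le m). \tag{11}$$

Temporarily replace $\xi_m$ by $\chi_m\xi_m$ in $s_m$, and change $w_m$ accordingly. This affects none of $Z_j,\Lambda_j,r_j$ for $j\le m$, and (7)–(9) remain valid. Summing (7) and using (6) and (9), we obtain
$$\begin{aligned}
W_m\Phi(w_m)+\frac{\Lambda_m}2\|Z_m-Z^\dagger\|^2\le{}&\frac{\Lambda_m}2\rho^2+X_m+\sum_{j\le m}\big(\|s_j-s_{j-1}\|^2+j\|\eta_j\|\Delta_j\big)\\
&-\frac12\sum_{j\le m}\big(\Lambda_{j-1}\Delta_j^2+\omega_j\big).
\end{aligned} \tag{12}$$

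We first estimate $s_j-s_{j-1}$. With $t_j=1-M_{j-1}^2/M_j^2$,
$$z_j-z_{j-1}=-\frac j{\Lambda_j}a_j-t_j(z_{j-1}-p).$$
Thus $\|ja_j/\Lambda_j\|\le\Delta_j+\frac32t_jR\le\frac72R$. The definition of $M_j$ gives
$$\|Ba_j\|\le(M_j+\nu_j')\|a_j\|,\qquad\|B(z_{j-1}-p)\|\le(M_j+\nu_{j-1}'')\|z_{j-1}-p\|.$$
From (8), (11) and $\beta\le M_j$ it follows that
$$\|s_j-s_{j-1}\|\le2M_j\Delta_j+R\big(3t_jM_j+\tfrac72\nu_j'+3\nu_{j-1}''+\tfrac32\nu_j''\big).$$
The squares of the five numerical coefficients add up to less than $37$. Also,
$$t_j^2M_j^2\le M_j^2-M_{j-1}^2,\qquad M_j^2\Delta_j^2\le M_{j-1}^2\Delta_j^2+4R^2(M_j^2-M_{j-1}^2).$$
The Cauchy–Schwarz inequality and (E2) therefore yield
$$\begin{aligned}
\sum_{j\le m}\|s_j-s_{j-1}\|^2&\le37\sum_{j\le m}M_{j-1}^2\Delta_j^2+37R^2\big[5(M_m^2-\beta^2)+6\beta^2\big]\\
&\le\frac14\sum_{j\le m}\Lambda_{j-1}\Delta_j^2+222M_m^2R^2.
\end{aligned} \tag{13}$$

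For the terms containing $\eta_j$, Young's inequality gives
$$j\|\eta_j\|\Delta_j\le\nu_j\sqrt{N\omega_j}\,\Delta_j\le8R^2N\nu_j^2\frac{\omega_j}{V_j}+\frac{V_j\Delta_j^2}{32R^2}.$$
Here $V_j=V_{j-1}+\omega_j\le4\Lambda_{j-1}R^2+\omega_j$ and $\omega_j/V_j=\pi_jV_{j-1}/V_0\le2\pi_jM_m^2/\beta^2$. By (11) and (E3),
$$\sum_{j\le m}j\|\eta_j\|\Delta_j\le32M_m^2R^2+\frac18\sum_{j\le m}\big(\Lambda_{j-1}\Delta_j^2+\omega_j\big). \tag{14}$$

Finally, (E5) gives $X_m\le13M_m^2R^2+\frac14\sum_{j\le m}\omega_j$. Insert this, (13) and (14) into (12). Since $267M_m^2\le\varepsilon\Lambda_m/8$, the left side of (10) is at most
$$\Lambda_m\big(\rho^2/2+\varepsilon R^2/8\big).$$
In particular, $\|Z_m-Z^\dagger\|^2\le\rho^2+R^2/4\le R^2/2$, which forces $R=2\rho$. Hence $\chi_m=1$, the temporary replacement changed nothing, and (10) holds.

*Conclusion.* By (10), $\|z_j-x^\dagger\|^2\le(1+\varepsilon)\rho^2$ for all $j$. By convexity, $\|\bar x-x^\dagger\|^2\le(1+\varepsilon)\rho^2$, which is the first inequality in (5). The second follows from (E2).

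For the third, (10) gives $\sqrt{2\Phi(w_N)}\le100\,\varepsilon^{-1/2}M\rho/N$. Since $w_N=W_N^{-1}\sum js_j$, relations (8), (E1) and (E4) give
$$\|w_N-B\bar x\|\le2\beta d+10\beta\rho/N.$$
Now use $\beta\le M$ and the Lipschitz property in Lemma 4. ∎

## 3. Main results

We keep the assumptions of Section 1. Fix $u\in\mathcal H_1$ and put
$$x^\dagger=\operatorname{proj}_\Gamma(u),\qquad D=\max\{\|x^\dagger\|,\|u-x^\dagger\|\}.$$
The algorithm keeps the anchoring of (3) in an auxiliary sequence $p_k$, which selects $x^\dagger$. The output $x_k$ is a correction of the anchored point that has a small residual. Its reliability is increased by repetition, a device that goes back to Nemirovsky and Yudin [16].

**Algorithm 7.** Choose $\alpha_k\in[0,1]$, $\gamma_k>0$ and nondecreasing positive integers $m_k$. Put $T_k=2^{k+2}$.

*Step 1 (initialization).* Set $p_1=u$ and $k=1$.

*Step 2.* Put $y_k=\alpha_ku+(1-\alpha_k)p_k$. Let $p_{k+1}$ be the point returned by $S(y_k,T_k,k\gamma_k,k^{-2})$.

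*Step 3.* Perform $4m_k$ *short* runs $S(y_k,T_k,\gamma_k,1)$ and one *long* run $S(y_k,m_kT_k,\gamma_k,1)$.

*Step 4.* Among the short runs, mark the $m_k$ with the largest $\|\bar x-y_k\|$ and the $m_k$ with the largest $M$, breaking ties by index. Select an unmarked short run uniformly at random. If it has $M\le2\gamma_k\sqrt{T_k}$, let $x_k$ be its point. Otherwise let $x_k$ be the point of the long run. Increase $k$ by one and return to Step 2.

The number of calls made up to the output of $x_k$ is $n_k=\sum_{i\le k}(4+20m_i)T_i$. It satisfies
$$20m_kT_k\le n_k\le48m_kT_k. \tag{15}$$

**Theorem 8.** *Assume $\Gamma\ne\emptyset$ and (N). Let the parameters satisfy*

- (C1) *$\alpha_k\to0$;*
- (C2) *$\sum\alpha_k=\infty$;*
- (C3) *$\gamma_k=O(k)$, and $\gamma_k\ge10\sigma$ for all large $k$.*

*Then the following statements hold.*

(i) *If $m_k\to\infty$, then $\|x_k-x^\dagger\|\to0$ in probability. If $\sum2^{-m_k}<\infty$, or if $\sigma=0$, then $\|x_k-x^\dagger\|\to0$ almost surely.*

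(ii) *Let $\delta\in(0,1)$, and suppose $\gamma_k\ge4\sigma/\sqrt\delta$ for all $k$. Then for each $k$, with probability at least $1-\delta$,*
$$\operatorname{res}(x_k)\le C_0D\Big(\frac{1+\|A\|}{n_k}+\gamma_k\sqrt{\frac{m_k}{n_k}}\Big), \tag{16}$$
*where $C_0$ is an absolute constant.*

*Proof.* Call a run *good* if it satisfies (5) with this $x^\dagger$, and *bad* otherwise. Put
$$\rho_k^2=\|y_k-x^\dagger\|^2+4\|y_k\|^2/T_k^2,\qquad D_k=\max\{D,\|p_k-x^\dagger\|\}.$$
Then $D_1=D$, $\|y_k-x^\dagger\|\le D_k$, $\|y_k\|\le2D_k$ and $\rho_k^2\le(1+4^{-k})D_k^2$. If the run in Step 2 is good, then
$$\|p_{k+1}-x^\dagger\|^2\le(1+k^{-2})\rho_k^2,\qquad D_{k+1}^2\le(1+k^{-2})(1+4^{-k})D_k^2. \tag{17}$$
Note that $\prod_{k\ge1}(1+k^{-2})(1+4^{-k})\le\exp(\pi^2/6+1/3)<9$.

(i) By Lemma 6, the run in Step 2 is bad with probability at most $3\sigma^2/(k^2\gamma_k^2)$. By (C3) and the Borel–Cantelli lemma, almost surely these runs are eventually all good. Fix such an outcome.

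By (17), the sequences $p_k$, $y_k$ and $\rho_k$ are bounded. Then (5) and (C3) give
$$\operatorname{res}(p_{k+1})=O\big(k/T_k+k^2\gamma_k/\sqrt{T_k}\big)\to0.$$
Since $\Phi\circ B$ is weakly lower semicontinuous, every weak cluster point of $(p_k)$ lies in $\Gamma$. The variational characterization of $x^\dagger$ now yields
$$\limsup_{k\to\infty}\langle u-x^\dagger,p_k-x^\dagger\rangle\le0.$$
Expanding $\|y_k-x^\dagger\|^2$ in (17), we find for large $k$ that
$$\begin{aligned}
\|p_{k+1}-x^\dagger\|^2\le{}&(1-\alpha_k)\|p_k-x^\dagger\|^2\\
&+\alpha_k\big[\alpha_k\|u-x^\dagger\|^2+2(1-\alpha_k)\langle u-x^\dagger,p_k-x^\dagger\rangle\big]+O(k^{-2}).
\end{aligned}$$
By (C1), (C2) and Lemma 2, $p_k\to x^\dagger$. Thus $\rho_k\to0$ almost surely. To pass to $x_k$, we distinguish two cases.

*Case 1: $\sigma=0$.* Almost surely all runs are good, so $\|x_k-x^\dagger\|\le\sqrt2\rho_k\to0$.

*Case 2: $\sigma>0$.* For large $k$, each short run is bad with conditional probability at most $0.03$, given all earlier runs. Let $\Omega_k$ be the event that at most $m_k$ short runs are bad. A union bound over sets of $m_k$ runs gives
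$$\mathbb P(\Omega_k^c)\le2^{4m_k}(0.03)^{m_k}\le2^{-m_k}. \tag{18}$$

On $\Omega_k$, there is a good run among the selected run and the $m_k$ runs marked for their displacement. The selected run moves no farther than this good run, so it satisfies $\|\bar x-y_k\|\le(1+\sqrt2)\rho_k$. In the same way it satisfies $M\le\|B\|+\sqrt3\gamma_k\sqrt{T_k}$.

Since $\gamma_k\sqrt{T_k}\to\infty$, the last bound is at most $2\gamma_k\sqrt{T_k}$ for large $k$, and then the selected run supplies $x_k$. Hence $\|x_k-x^\dagger\|\le4\rho_k$ on $\Omega_k$ for all large $k$. Convergence in probability follows from (18) when $m_k\to\infty$. Almost sure convergence follows from (18) and the Borel–Cantelli lemma when $\sum2^{-m_k}<\infty$.

(ii) Now $\sigma^2/\gamma_i^2\le\delta/16$ for all $i$. The probability that some run in Step 2 is bad is at most $(3\delta/16)\sum i^{-2}<5\delta/16$. The long run of iteration $k$ is bad with probability at most $3\delta/16$. At least $2m_k$ short runs are unmarked, so the selected one is bad with probability at most
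$$\frac{\mathbb E(\text{number of bad short runs})}{2m_k}\le\frac{6\delta}{16}.$$

With probability at least $1-\delta$, none of these events occurs. Then (17) gives $\rho_k\le3D$ and $\|y_k\|\le6D$. If $x_k$ comes from the short run, then $M\le2\gamma_k\sqrt{T_k}$, and (5) gives
$$\operatorname{res}(x_k)\le684D\gamma_k/\sqrt{T_k}.$$
If it comes from the long run, (5) gives
$$\operatorname{res}(x_k)\le\frac{330D\|B\|}{m_kT_k}+\frac{600D\gamma_k}{\sqrt{m_kT_k}}.$$
In both cases (16) follows from (15). ∎

For $n_k\le n<n_{k+1}$, let $x(n)=x_k$. This is the output available after $n$ calls.

**Corollary 9.** *Assume $\Gamma\ne\emptyset$, (N), (C1) and (C2), and take $m_k=\lceil2\log_2(k+1)\rceil$.*

(i) *With $\gamma_k=k$, the algorithm uses neither $\|A\|$ nor $\sigma$, and $x(n)\to x^\dagger$ strongly, almost surely.*

(ii) *Let $\sigma>0$, $\delta\in(0,1)$ and $\gamma_k=10\sigma/\sqrt\delta$. Then $x(n)\to x^\dagger$ strongly, almost surely. For each $n\ge n_1$, with probability at least $1-\delta$,*
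$$\operatorname{res}(x(n))\le C_1D\Big(\frac{1+\|A\|}n+\frac\sigma{\sqrt\delta}\sqrt{\frac{\log\log n}n}\Big), \tag{19}$$
*where $C_1$ is an absolute constant.*

*Proof.* We have $\sum2^{-m_k}<\infty$ and $m_{k+1}\le2m_k$. If $n_k\le n<n_{k+1}$, then (15) gives $n<10n_k$ and $m_k=O(\log\log n)$. Apply Theorem 8. ∎

We next show that the iterated logarithm in (19) is unavoidable, even though (19) is asserted for one $n$ at a time. The argument adapts the idea of Farrell's lower bound for sequential tests [17]. A similar conflict between consistency and minimax rates is known in model selection [18, 19].

Fix $\sigma>0$. Take $\mathcal H_1=\mathbb R^2$, $\mathcal H_2=\mathbb R$ and $u=0$. Let $f$ and $g$ be the indicators of $\{x:x^{(1)}+x^{(2)}=1\}$ and $\{0\}$. For $i\in\{1,2\}$ and $\theta\in[0,1]$, put
$$A_{i,\theta}\,x=\frac{\sigma\theta}{\sqrt2}\,x^{(i)}. \tag{20}$$
The $l$th call uses the row $(\sigma/\sqrt2)(\zeta_{l,1},\zeta_{l,2})$ or its transpose. The $\zeta$'s are independent signs; $\zeta_{l,i}$ has mean $\theta$ and the other sign has mean $0$. All these problems satisfy (N), $\Gamma\ne\emptyset$, $\|A\|\le\sigma$ and $D\le1$.

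By a *method* we mean any sequence $x(n)$ such that $x(n)$ is a measurable function of the first $n$ rows and an independent random seed. The method may know $f$, $g$, $u$ and $\sigma$, but not $(i,\theta)$.

**Theorem 10.** *Consider any method for the problems (20).*

(i) *Suppose that, when $A=0$, the sequence $x(n)$ converges almost surely to some, possibly random, point. Then for infinitely many $n$ there is a problem (20) on which*
$$\mathbb P\Big(\operatorname{res}(x(n))\ge\frac\sigma5\sqrt{\frac{\log\log n}n}\Big)>\frac13.$$

(ii) *Suppose that $x(n)$ converges in probability when $A=0$. Then for every $L>0$ and all large $n$ there is a problem (20) on which*
$$\mathbb P\big(\operatorname{res}(x(n))\ge L\sigma/\sqrt n\big)>\frac13.$$

*Proof.* Let $\mathbb P_{i,\theta}$ be the law for $A_{i,\theta}$, and let $\mathbb P_0$ be the law for $\theta=0$. Let $\mathcal F_n$ be generated by the seed and the first $n$ rows. On $\mathcal F_n$, the density of $\mathbb P_{i,\theta}$ with respect to $\mathbb P_0$ is $\prod_{l\le n}(1+\theta\zeta_{l,i})$. Its second moment is $(1+\theta^2)^n$. By the Cauchy–Schwarz inequality, for $F\in\mathcal F_n$,
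$$\mathbb P_{i,\theta}(F)^2\le e^{n\theta^2}\mathbb P_0(F),\qquad|\mathbb P_{i,\theta}(F)-\mathbb P_0(F)|^2\le e^{n\theta^2}-1. \tag{21}$$

The open sets
$$U_i=\big\{x:|x^{(i)}|>\tfrac13\ \text{ or }\ |x^{(1)}+x^{(2)}-1|>\tfrac14\big\},\qquad i=1,2,$$
cover $\mathbb R^2$. For the operator $A_{i,\theta}$ we have
$$\operatorname{res}(x)^2=\tfrac12(x^{(1)}+x^{(2)}-1)^2+\tfrac12\sigma^2\theta^2(x^{(i)})^2.$$
Therefore
$$\operatorname{res}(x)\ge\frac{\sigma\theta}{3\sqrt2}\qquad\text{if }x\in U_i\text{ and }\sigma\theta\le\tfrac34. \tag{22}$$
Let $x_\infty$ be the limit of $x(n)$ under $\mathbb P_0$. Fix $i$ with $\mathbb P_0(x_\infty\in U_i)\ge1/2$.

(i) Since $U_i$ is open, there is $J\ge2$ such that the events
$$E_j=\{x(l!)\in U_i\text{ for all }J\le l\le j\}\in\mathcal F_{j!}$$
satisfy $\mathbb P_0(E_j)\ge2/5$ for all $j\ge J$. The events $F_j=E_{j-1}\setminus E_j$, $j>J$, are disjoint. Hence $\sum\mathbb P_0(F_j)\le1$, and so $\liminf j\,\mathbb P_0(F_j)=0$.

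Take $\theta_j^2=(\log j)/j!$. Apply the second inequality in (21) to $E_{j-1}$ and the first to $F_j$. This gives
$$\mathbb P_{i,\theta_j}(E_j)\ge\frac25-\sqrt{e^{(\log j)/j}-1}-\sqrt{j\,\mathbb P_0(F_j)}.$$
The right side exceeds $1/3$ for infinitely many $j$. Since $\log\log(j!)\sim\log j$ and $3\sqrt2<5$, the assertion follows from (22) with $n=j!$.

(ii) Let $\tau>0$. Choose $n_0$ and $E\in\mathcal F_{n_0}$ such that the symmetric difference of $E$ and $\{x_\infty\in U_i\}$ has $\mathbb P_0$-probability less than $\tau$. Since $U_i$ is open, convergence in probability gives
$$\limsup_{n\to\infty}\mathbb P_0\big(E\cap\{x(n)\notin U_i\}\big)\le\tau.$$
With $\theta_n=5L/\sqrt n$, the two inequalities in (21) yield
$$\liminf_{n\to\infty}\mathbb P_{i,\theta_n}(x(n)\in U_i)\ge\frac12-\tau-\big(e^{25L^2}\tau\big)^{1/2}.$$
This exceeds $1/3$ for small $\tau$, and (22) finishes the proof. ∎

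**Remark 11.** Let $\sigma>0$ be known and fix $\delta<1/3$. By Lemma 6, a single run $S(u,N,2\sigma/\sqrt\delta,1)$ with $n=4N$ calls satisfies a bound of the form (19) without the iterated logarithm. So the lower bounds are caused by the requirement of convergence. Convergence in probability costs an unbounded factor in the noise term, and Theorem 8 shows that this factor can grow arbitrarily slowly. Almost sure convergence costs exactly the order $\sqrt{\log\log n}$. Requiring the limit to be $\operatorname{proj}_\Gamma(u)$, in the norm of an arbitrary Hilbert space, does not raise this order.

**Remark 12.** For exact evaluations, take $m_k=1$ and $\gamma_k=2^{-k/2}$. Theorem 8 then gives the conclusion of Theorem 1 for Algorithm 7, with residual $O((1+\|A\|)D/n)$ and with no parameter condition depending on the iterates. For deterministic methods, the order $1/n$ is optimal in the worst case already for linear equations [20]. In this exact setting we claim no better order than [5, 6]. All rates in this paper concern the residual, not $\|x(n)-x^\dagger\|$.

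**Remark 13.** For the split feasibility problem, $\nabla\Phi(x,y)=(x-\operatorname{proj}_Cx,\ y-\operatorname{proj}_Qy)$. Algorithm 7 then uses only the two projections and noisy values of $A$ and $A^*$. The estimate (19) bounds both $\operatorname{dist}(x(n),C)$ and $\operatorname{dist}(Ax(n),Q)$, and the problems (20) show that its noise term is optimal already in this special case.
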